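# Online Cache Synchronization Against Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronization bandits, a cache of $K$ items pays for staleness at all times but sees an item's cost only by spending a download on it. Known regret bounds for this model compete with fixed refresh rates. We compete with an arbitrary class of $N$ bandwidth-feasible policies, which may react to the clock and to outside signals. Costs are adversarial, and there are no free resets. With $M$ downloads and $N\ge M$, the minimax regret per item and unit of time is
$$\Theta\Big(\min\Big\{1,\ \big(\tfrac{\ln N}{M}\big)^{1/4}+\big(\tfrac{K\ln N}{M}\big)^{1/2}\Big\}\Big).$$
For the binary freshness objective of Web crawling, the optimal first exponent is $1/3$, up to logarithmic factors. The exponent $1/4$ is already forced if a copy counts as stale after two missed changes instead of one.

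## 1. Introduction

Kolobov, Bubeck and Zimmert (2020) introduced *synchronization bandits* to describe a cache that must refresh itself. Every cached item generates a cost that depends on how outdated it is, and the agent sees this cost only when it downloads the item. Their algorithm MirrorSync learns one refresh rate per item and has regret $O(T^{2/3})$ after $T$ rounds. Its analysis relies on the convexity of the steady-state cost in the rates.

A rate says how often to refresh, but not when. A page that is updated every morning can be kept almost always fresh by one well-timed download per day. A badly timed daily download leaves it almost always stale. For this reason crawlers use timetables (Wolf et al., 2002) and noisy change signals (Busa-Fekete et al., 2025), and the quality of such a policy is hard to predict. This paper asks whether a cache can do as well as the best policy in an *arbitrary* large class, learning only from its own downloads.

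Convexity is no longer available, and standard expert algorithms do not apply directly. Two policies may never hold the same copy, so running one need not reveal the cost of another. A copy that was not downloaded in the past cannot be evaluated later. Finally, observing a cost and changing policies both use the bandwidth needed to keep the cache fresh.

We show that the answer is yes and determine the regret. Let $M$ be the total number of downloads, let $N$ be the number of policies, and put $x=(\ln N)/M$. The minimax regret per item and unit of time is as follows, capped at a constant.

| Costs | Minimax regret | Tightness |
|---|---|---|
| All bounded monotone costs, $N\ge M$ | $x^{1/4}+\sqrt{Kx}$ | up to constants |
| Binary freshness | $x^{1/3}+\sqrt{Kx}$ | up to $\ln^2M$ on the first term |

The term $\sqrt{Kx}$ is unavoidable even for an agent that sees all past changes for free. The other term does not depend on $K$. Thus excess cost $\varepsilon$ takes order $(\varepsilon^{-4}+K\varepsilon^{-2})\ln N$ downloads. Once $K\ge\varepsilon^{-2}$, the sparse feedback of this model costs only a constant factor.

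**Proof ideas and outline.** Sections 2 and 3 define the problem. Section 4 presents RankSync, which charges each observed cost to a thin slice of the policies whose copies are slightly older than the observed one. Every item follows its own randomly drawn policy, so an observation forces only one item to be re-randomized. Section 5 proves matching upper and lower bounds. Section 6 treats binary freshness, where three downloads can test whether the latest change fell in a given interval. These tests have high variance when that change is old. We cancel the variance against the savings from a few extra refreshes of unusually old copies.

**Our contributions** are the following.

**(1)** We give an algorithm whose regret is logarithmic in the number of policies. It is measured in the costs actually incurred, under a hard download budget and with no minimum refresh rate.

**(2)** We prove that this regret is optimal up to constants, jointly in the horizon, the bandwidth, $K$ and $N\ge M$. The resulting exponent $3/4$ in the horizon is optimal even for periodic schedules, once their phases count.

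**(3)** We prove that for binary freshness the optimal exponent in the horizon is $2/3$, still against arbitrary policy classes.

## 2. Model formalization

There are $K$ arms, one per cached item. Time is continuous and runs over $[0,H]$. The *timestamp* of a copy is the time at which it was downloaded. The initial copies have a negative timestamp.

**Assumption 1** (Costs). A copy of item $k$ with timestamp $s$ generates cost at rate $c_k(s,t)\in[0,1]$ at time $t\ge s$. The functions $c_k$ are measurable, unknown to the agent, and fixed before play starts. Each is non-increasing in $s$.

So we assume only that costs are bounded and that a newer copy is never worse than an older one.

**Assumption 2** (Observability). Playing arm $k$ at time $t$ reveals $c_k(s,t)$, where $s$ is the timestamp of the copy held. A *sync* then sets the timestamp to $t$, while a *probe* leaves it unchanged. No other costs are observed.

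Our algorithms use only syncs. Our lower bounds allow both modes.

**Budget.** The bandwidth is $B>0$. On every run the agent may make at most $M\triangleq BH$ plays.

**Example.** Suppose each item changes at a finite multiset of times in $[0,H]$. Its *$j$-change cost* is
$$c_k(s,t)=\mathbf 1\{\text{item $k$ has at least $j$ changes in }(s,t]\}.$$
The case $j=1$ is *binary freshness*, the classical crawling objective (Cho and Garcia-Molina, 2003; Azar et al., 2018). There a play reveals only whether the item has changed since its last sync.

## 3. Policies and their costs

**Policy class.** A policy decides when to sync each arm. It may use the clock, its own earlier actions, and any side information that is fixed before play and revealed over time, such as sitemaps, traffic or forecasts. It may couple the arms in any way. It may not use the outcomes of its own downloads, since the agent cannot see these for a policy it is not running.

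Formally, a policy is a schedule of syncs chosen by an oblivious adversary. At time $t$ the agent knows the part of the schedule that lies in $[0,t]$. A policy is *admissible* if it makes at most $B|I|+2K$ syncs in every time interval $I$.

Periodic policies whose rates sum to at most $B$ are admissible, whatever their phases. So is any rule that syncs one item every $1/B$ time units, such as the signal-driven index policies of Busa-Fekete et al. (2025) with fixed parameters.

**Policy costs.** Let $s_k^\pi(t)$ be the timestamp of arm $k$ at time $t$ under $\pi$. Define
$$L(\pi)\triangleq\frac1K\sum_{k=1}^K\int_0^H c_k(s_k^\pi(t),t)\,dt,$$
and define $L(\mathrm{agent})$ in the same way. For a class $\Pi$ of $N\ge2$ admissible policies, let
$$\operatorname{Reg}\triangleq\mathbb E\,L(\mathrm{agent})-\min_{\pi\in\Pi}L(\pi),\qquad x\triangleq\frac{\ln N}{M}.$$
Below, $c$ and $C$ denote positive absolute constants.

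Both algorithms use two building blocks. The first lets us *round a policy to mesh $h$*, that is, postpone each sync to the first multiple of $h$ at or after it. This can be done online.

**Lemma 1.** *Let $\pi'$ be obtained from an admissible $\pi$ by postponing each sync by at most $h$. Then $L(\pi')\le L(\pi)+h(M+2K)/K$, and $\pi'$ makes at most $B|I|+2K+Bh$ syncs in every interval $I$.*

The second is the lazy sampling rule of Geulen, Vöcking and Winkler (2010). We also keep track of the time $R$ of the latest restart.

**Lemma 2** (Lazy rule). *Let $\pi\sim p$ and $R$ be independent. Given a loss vector $\ell\ge0$ and $\eta>0$, set $Z=\langle p,e^{-\eta\ell}\rangle$ and $p'=pe^{-\eta\ell}/Z$. With probability $e^{-\eta\ell(\pi)}$ keep $(\pi,R)$. Otherwise restart: draw $\pi\sim p'$ afresh and set $R$ to a given value.*

*Afterwards $\pi\sim p'$, and $\pi$ and $R$ are still independent. The restart probability is $1-Z$, and*
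$$\textstyle\sum_\pi(p'(\pi)-p(\pi))_+\le 1-Z\le\eta\langle p,\ell\rangle.$$

Both lemmas are proved in Appendix A.1.

## 4. Online learning over a policy class

RankSync uses the parameters
$$\varepsilon=x^{1/4}+\sqrt{Kx},\qquad \eta=x/\varepsilon^2,\qquad m=\lceil\varepsilon M\rceil,\qquad h=\varepsilon K/B.$$
We assume $\varepsilon\le1/2$, since otherwise our bound is trivial. Then
$$\eta\le\varepsilon^2,\qquad \eta K\le1,\qquad K\le\varepsilon M,\qquad m\le2\varepsilon M.\tag{1}$$
For the third inequality, note that $M\ge4K\ln N$, so $\varepsilon M\ge\sqrt{KM\ln N}\ge 2K\ln N\ge K$.

**Algorithm 1: RankSync.** Round all policies to mesh $h$. Split $[0,H)$ into $m$ equal half-open rounds $T_1,\dots,T_m$, and let $p_1$ be uniform on $\Pi$. In round $i$, arm $k$ follows a policy $\pi_{k,i}$. To *restart* it is to sync it and draw $\pi_{k,i}\sim p_i$. Round $i$ proceeds as follows.

1. **Restart.** If $K$ divides $i-1$, restart every arm. Otherwise restart the arm audited in round $i-1$. Call these restarts *forced*. Apply the lazy rule with loss $\hat\ell_{i-1}$ independently to each remaining arm.
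2. **Follow.** During $T_i$, sync each arm $k$ whenever $\pi_{k,i}$ syncs it.
3. **Audit.** Draw an arm $k_i$ and a time $t_i\in T_i$ uniformly. Sync $k_i$ at $t_i$ and record the observed cost $\hat c_i$.
4. **Estimate.** Sort the policies by $s^\pi_{k_i}(t_i)$, newest first, breaking ties by index. In this order, partition $[0,1]$ into intervals $J_\pi$ of length $p_i(\pi)$. Draw $Q_i$ uniformly from the interval of the policy that $k_i$ follows, and set
$$\hat\ell_i(\pi)=\hat c_i\,\frac{|J_\pi\cap[Q_i,Q_i+\varepsilon]|}{\varepsilon\,p_i(\pi)}.$$
5. **Update.** Set $p_{i+1}\propto p_ie^{-\eta\hat\ell_i}$.

Observations outside audits are ignored. The algorithm stops playing after $\lfloor M\rfloor$ plays. The *uncapped* run is the run without this stopping rule.

The estimator does not overcharge any policy in expectation, because it uses only copies that are at least as new as that policy's. On average over $p_i$, it undercharges by at most $\varepsilon$.

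**Lemma 3.** *In the uncapped run, for every round $i$ and every rounded policy $\pi$:*

1. $0\le\hat\ell_i(\pi)\le1/\varepsilon$ *and* $\langle p_i,\hat\ell_i\rangle\le1$;
2. $\mathbb E\,\hat\ell_i(\pi)\le\mathbb E\,c_{k_i}(s^\pi_{k_i}(t_i),t_i)$;
3. $\mathbb E\langle p_i,\hat\ell_i\rangle\ge\mathbb E\,\hat c_i-\varepsilon$.

The proof is in Appendix A.2.

## 5. Regret analysis

We bound the regret of the uncapped run and then the cost of enforcing the budget. Both proofs are in Appendix A.3.

**Theorem 5.1.** *The uncapped run of RankSync has regret at most $6\varepsilon H$.*

**Cost of the budget.** Every policy respects the bandwidth, but the agent combines different policies on different arms and at different times. This combination can overspend, though only slightly.

**Lemma 4.** *Stopping after $\lfloor M\rfloor$ plays increases the expected cost of RankSync by at most $60\varepsilon H$.*

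Adding the two bounds gives our first main result.

**Corollary 1.** *For all costs satisfying Assumption 1 and every class of $N$ admissible policies, RankSync has*
$$\operatorname{Reg}\le66\,H\left[\Big(\frac{\ln N}{BH}\Big)^{1/4}+\Big(\frac{K\ln N}{BH}\Big)^{1/2}\right].$$

The proof also applies if each audit returns a $[0,1]$-valued observation with mean $c_k(s,t)$, drawn with fresh randomness. No copy is audited twice, so this includes the stochastic age-dependent costs of Kolobov et al. (2020), with the cost process redrawn at each sync.

**Lower bounds.** Neither term can be improved.

**Theorem 5.2.** *Let $M/K$ be a positive integer and $N\ge2$. For each bound below there is a class of at most $N$ admissible policies, fully known in advance, against which every agent suffers that regret on some instance.*

1. *For binary freshness, $\operatorname{Reg}\ge cH\min\{1,\sqrt{Kx}\}$, even if the agent sees every change when it happens.*
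2. *For binary freshness, $\operatorname{Reg}\ge cH\min\{1,x^{1/3}\}$.*
3. *For the $2$-change cost and $N\ge M$, $\operatorname{Reg}\ge cH\min\{1,x^{1/4}\}$.*

The proof is in Appendix A.4. By Corollary 1 and parts 1 and 3, the minimax regret for $N\ge M$ is $\Theta(H\min\{1,x^{1/4}+\sqrt{Kx}\})$.

**Periodic policies.** Let $\Pi_{\rm per}$ be the infinite class of policies that sync arm $k$ at the times $\phi_k+j/r_k$ for $j=0,1,\dots$, where $\phi_k\ge0$, $r_k>0$ and $\sum_kr_k\le B$.

**Corollary 2.** *Let $M/K$ be an integer and $M\ge K^3$. Under Assumption 1, the minimax regret against $\Pi_{\rm per}$ lies between*
$$c\,(K/B)^{1/4}H^{3/4}\qquad\text{and}\qquad C\,(K/B)^{1/4}H^{3/4}\sqrt{\ln(M+2)}.$$

The proof is in Appendix A.5. There is no conflict with the exponent $2/3$ of MirrorSync, whose objective depends on a policy's rates but not on its phases.

## 6. A faster rate for binary freshness

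Let $z_k(t)$ be the latest change of item $k$ in $(0,t]$, or $0$ if there is none. Under binary freshness, a copy with timestamp $s\ge0$ is stale exactly when $s<z_k(t)$.

Take an interval $I=(u,v]$ and a time $t>u$. We have $z_k(t)\in I$ exactly when there is a change in $(u,\min\{v,t\}]$ and none in $(v,t]$. So syncs at $u$, $\min\{v,t\}$ and $t$ reveal whether $z_k(t)\in I$. Other syncs in between do not interfere, because the agent can take the OR of the bits they return. We call this a *test*.

**Parameters.** Rescale time so that $B=K$ and $H=M/K$. Assume $Kx\le1/4$, since otherwise our bound is trivial. Put
$$d=\lceil2\log_2M\rceil,\quad D=d+1,\quad\theta=2^{-d},\quad h=\theta H,$$
$$\alpha=x^{1/3},\quad\eta=\min\{x^{2/3}/D^2,\sqrt{x/K}\},\quad\beta=\eta D^3/\alpha.$$

Bisect $(-H,H]$ recursively into left-open intervals, down to length $h$. This takes $D$ levels. Let $\mathcal I$ be the set of right halves contained in $(0,H]$, and let $I^-$ be the left sibling of $I$. For every grid point $s\in[0,H]$ and every $z\in[0,H]$,
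$$\mathbf 1\{s<z\}=\sum_{I\in\mathcal I:\,z\in I}\mathbf 1\{s\in I^-\}.\tag{2}$$
Indeed, if $s<z$, exactly one bisection separates them. The sum has at most $D$ terms.

**Algorithm 2: DyadicSync.** Round all policies to mesh $h$. Maintain exponential weights $p_t$ with rate $\eta$, starting from the uniform distribution. Run the following three processes, and stop playing after $\lfloor M\rfloor$ plays.

1. **Follower.** Follow a single policy $\pi_t$ on all arms. Restart at time $0$, and apply the lazy rule at every weight update. Let $R(t)$ be the first grid point at or after the latest restart, and sync all arms at that grid point. Define
$$S_k(t)=\max\{R(t),s_k^{\pi_t}(t)\}.$$
Let $\rho_t$ and $\mu_{k,t}$ be the laws of $R(t)$ and $S_k(t)$ given the tests completed so far. Both can be computed from Lemma 2.
2. **Tests.** For each arm $k$ and each $I=(u,v]\in\mathcal I$, draw at time $u$ a Poisson process on $(u,H]$ with intensity
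$$q_{k,I}(t)=\frac{\alpha\,\mu_{k,u}(I^-)}{1+(t-v)_+}.$$
For each of its points $t$, test whether $z_k(t)\in I$. When the test completes at time $t$, update the weights with
$$\hat\ell(\pi)=\frac{\mathbf 1\{z_k(t)\in I\}\,a(\pi)}{q_{k,I}(t)},\qquad a(\pi)=\Pr_{R\sim\rho_t}\big[\max\{R,s_k^\pi(t)\}\in I^-\big].$$
Here $\rho_t$ is taken just before the update.
3. **Flushes.** Sync arm $k$ at random times, with hazard rate
$$\beta\big/\max\{\theta,\ \mu_{k,t}([0,S_k(t)])\}.$$

Tests and flushes refresh the real copy, but their syncs are not counted in $S_k$. Flushes favor arms on which the follower's copy is old relative to its own distribution.

**Theorem 6.1.** *For binary freshness, arbitrary change times and every class of $N$ admissible policies, DyadicSync has*
$$\operatorname{Reg}\le CH\left[\Big(\frac{\ln N}{BH}\Big)^{1/3}\ln^2(BH+2)+\Big(\frac{K\ln N}{BH}\Big)^{1/2}\right].$$

The proof is in Appendix A.6. By Theorem 5.2, the bound is optimal apart from the factor $\ln^2(BH+2)$.

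## 7. Related work

*Learning to refresh.* The feedback model is due to Kolobov et al. (2020). Upadhyay et al. (2020) obtain square-root regret against fixed rates when changes are Poisson. Busa-Fekete et al. (2025) optimize the use of change signals in a Poisson model with known parameters. Tripathi and Modiano (2021) study adversarial age costs in epochs that end with a reset, with feedback on a whole epoch's cost. We know of no earlier bound for general policy classes under download-only feedback.

*Expert advice.* Exp4 (Auer et al., 2002) has regret polynomial in the number of actions, and here all $N$ policies may hold different copies. Random audits come from label-efficient prediction (Cesa-Bianchi et al., 2005). Biased estimators adapted to the learner's distribution appear in Bubeck et al. (2017), and multiscale estimators for one-sided problems appear in Cesa-Bianchi et al. (2017).

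*Ordered experts.* The closest work on the estimation side is Zuo (2026). It exploits monotonicity along an ordering of the experts' recommendations to obtain square-root regret from two evaluations per round. In a cache, every evaluation uses bandwidth, and the copies to be evaluated must be fetched before the relevant ordering is known. The per-arm restarts of RankSync and the flushes of DyadicSync address these difficulties.

*Lower bounds.* Part 3 of Theorem 5.2 adapts three ideas. These are the equal-revenue construction of Kleinberg and Leighton (2003), the use of many separately paid tests to force a $3/4$ exponent (Cesa-Bianchi et al., 2023), and batches of experts with random advice (Ito, 2024; Chase et al., 2025). Our likelihood-ratio bound holds for all short query sequences at once, which lets us fix the policies and reveal them in advance.

## 8. Conclusion

A cache can compete with an arbitrary class of refresh policies at a price logarithmic in the size of the class. The optimal exponent in the horizon is $3/4$ for monotone costs and $2/3$ for binary freshness. The size of the cache enters only through a term that full information would not remove.

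These results are statistical. The algorithms keep one weight per policy, and they enforce a total budget rather than a limit on every time window. We leave open efficient versions for structured classes, the logarithmic gap in Theorem 6.1, and the exact rate for general costs when $N<M$.

## References

- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Azar, Horvitz, Lubetzky, Peres, Shahaf. Tractable near-optimal policies for crawling. *PNAS*, 2018.
- Bubeck, Lee, Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- Busa-Fekete, Zimmert, György, et al. A scalable crawling algorithm utilizing noisy change-indicating signals. arXiv:2502.02430, 2025.
- Cesa-Bianchi, Cesari, Colomboni, Fusco, Leonardi. Repeated bilateral trade against a smoothed adversary. *COLT*, 2023.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
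- Cesa-Bianchi, Lugosi, Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Chase, Ito, Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- Cho, Garcia-Molina. Effective page refresh policies for Web crawlers. *ACM TODS*, 2003.
- Geulen, Vöcking, Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
- Kleinberg, Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- Kolobov, Bubeck, Zimmert. Online learning for active cache synchronization. *ICML*, 2020.
- Tripathi, Modiano. An online learning approach to optimizing time-varying costs of AoI. *MobiHoc*, 2021.
- Upadhyay, Busa-Fekete, Kotłowski, Pál, Szörényi. Learning to crawl. *AAAI*, 2020.
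- Wolf, Squillante, Yu, Sethuraman, Ozsen. Optimal crawling strategies for Web search engines. *WWW*, 2002.
- Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

# Appendix

## A. Proofs

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $t$ is not within $h$ after a sync of arm $k$ by $\pi$. Then $\pi'$ has already made the latest such sync, so $s_k^{\pi'}(t)\ge s_k^\pi(t)$ and its cost is no larger. The remaining pairs $(k,t)$ have total measure at most $h(M+2K)$. The syncs of $\pi'$ in $I$ come from syncs of $\pi$ in an interval of length $|I|+h$. ∎

*Proof of Lemma 2.* Let $\rho$ be the law of $R$. The pair $(\pi,r)$ is kept with probability
$$p(\pi)e^{-\eta\ell(\pi)}\rho(r)=p'(\pi)\,Z\rho(r).$$
A restart produces $\pi$ with probability $p'(\pi)(1-Z)$. So the new law is a product with first factor $p'$. Since $p'\ge pe^{-\eta\ell}$, we have $\sum(p'-p)_+=\sum(p-p')_+\le1-Z$. The last inequality follows from $1-e^{-y}\le y$. ∎

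### A.2 Lemma 3

Let $R_{k,i}$ be the time of the latest restart of arm $k$, as of round $i$. During that round, unless it has been audited in the round, the arm has timestamp
$$\max\{R_{k,i},\,s_k^{\pi_{k,i}}(t)\}.\tag{3}$$

Generate every random choice from its own independent uniform variable. Let $\mathcal G_{k,i}$ be generated by the variables used through step 1 of round $i$, *except* those for the policy draws and lazy coins of arm $k$ from its latest forced restart onward. Arm $k$ has not been audited since that restart, so the omitted variables have affected nothing but its own plays. In particular, $p_i$ and the histories of all other arms are $\mathcal G_{k,i}$-measurable.

**Claim.** *Given $\mathcal G_{k,i}$, the policy $\pi_{k,i}$ has law $p_i$ and is independent of $R_{k,i}$.*

This is immediate after a forced restart. Suppose it holds in round $i$ and that arm $k$ has no forced restart in round $i+1$. Then $k_i\ne k$, so $\hat\ell_i$ and the other arms' updates are functions of $\mathcal G_{k,i}$ and fresh variables. Conditioning on these variables does not change the law of $(\pi_{k,i},R_{k,i})$. Lemma 2 now gives the claim for round $i+1$.

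*Proof of Lemma 3.* The first bound in part 1 follows from $|J_\pi|=p_i(\pi)$. The second follows from
$$\langle p_i,\hat\ell_i\rangle=\hat c_i\min\{1,(1-Q_i)/\varepsilon\}.\tag{4}$$

Condition on $k_i=k$, $t_i=t$, $\mathcal G_{k,i}$ and $R_{k,i}=r$. Almost surely $t$ is not the time of another sync. By the claim, $Q_i$ is uniform on $[0,1]$. The right side of (4) is at least $\hat c_i-\mathbf 1\{Q_i>1-\varepsilon\}$, which gives part 3.

By (3), $\hat c_i=f(Q_i)$, where $f(q)=c_k(\max\{r,s_k^\pi(t)\},t)$ for $q\in J_\pi$. The sorting order and Assumption 1 make $f$ non-decreasing. So the conditional mean of $\hat\ell_i(\pi)$ is
$$\frac1{|J_\pi|}\int_{J_\pi}\frac1\varepsilon\int_{(q-\varepsilon)_+}^{q}f(w)\,dw\,dq\ \le\ c_k(\max\{r,s_k^\pi(t)\},t)\ \le\ c_k(s_k^\pi(t),t).$$
This is part 2. ∎

### A.3 Theorem 5.1 and Lemma 4

*Proof of Theorem 5.1.* For non-negative losses, exponential weights satisfies
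$$\sum_i\langle p_i,\hat\ell_i\rangle-\sum_i\hat\ell_i(\pi)\le\frac{\ln N}\eta+\frac\eta2\sum_i\langle p_i,\hat\ell_i^2\rangle.$$
By Lemma 3 and (1), the right side is at most $\varepsilon^2M+\eta m/(2\varepsilon)\le\frac32\varepsilon m$.

The audit samples the cost of timestamp (3) at a uniform arm and time, and the audit's own sync can only lower the true cost. Hence $\mathbb E L(\mathrm{agent})\le\frac Hm\sum_i\mathbb E\hat c_i$. Parts 2 and 3 of Lemma 3 now give
$$\mathbb EL(\mathrm{agent})\le L(\pi)+\tfrac52\varepsilon H$$
for every rounded $\pi$. By Lemma 1, rounding adds at most $3hM/K=3\varepsilon H$. ∎

*Proof of Lemma 4.* Let $\operatorname{Plays}(t)$ count the plays of the uncapped run in $[0,t]$. The two runs agree as long as this count is at most $M$. So the additional cost is at most
$$\int_0^H\Pr[\operatorname{Plays}(t)>M]\,dt.\tag{5}$$

**Overhead.** Let $X$ count all audits and restarts. There are $m$ audits and at most $2m+K$ forced restarts. By the claim and Lemmas 2 and 3, the expected number of lazy restarts is at most $K\eta m\le m$. So $\mathbb EX\le4m+K\le9\varepsilon M$.

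Fix $t$. Let $n_{k,i}(\pi)$ count the syncs of arm $k$ by $\pi$ in $T_i\cap[0,t]$, and put
$$Y=\sum_{k,i}n_{k,i}(\pi_{k,i}),\qquad\bar Y=\sum_{k,i}\langle p_i,n_{k,i}\rangle.$$
Then $\operatorname{Plays}(t)\le X+Y$.

**Bounding $\bar Y$.** Let $b_i(\pi)=\sum_kn_{k,i}(\pi)-B|T_i\cap[0,t]|$. By Lemma 1, the sum of $b_i(\pi)$ over any run of consecutive rounds is at most $3K$. Split each set $\{i:p_i(\pi)>y\}$ into maximal runs. This gives
$$\sum_ip_i(\pi)b_i(\pi)=\int_0^1\sum_{i:\,p_i(\pi)>y}b_i(\pi)\,dy\le3K\Big(p_1(\pi)+\sum_i(p_{i+1}(\pi)-p_i(\pi))_+\Big).$$
Summing over $\pi$ and using Lemma 2,
$$\bar Y\le Bt+3K(1+\eta m)\le Bt+9\varepsilon M\le5.5M.$$

**Bounding $Y-\bar Y$.** Group the rounds into epochs of $K$ rounds, each beginning with a restart of all arms. Let
$$\Delta_{k,i}=n_{k,i}(\pi_{k,i})-\langle p_i,n_{k,i}\rangle.$$
The claim gives $\mathbb E[\Delta_{k,i}\mid\mathcal G_{k,i}]=0$. For $i'\le i$, the variable $\Delta_{k',i'}$ is $\mathcal G_{k,i}$-measurable whenever $k'\ne k$ or $i'$ lies in an earlier epoch. So the contributions of different (arm, epoch) pairs to $Y-\bar Y$ are orthogonal.

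An epoch has length at most $KH/m\le h/\varepsilon^2$, so it contains at most $2/\varepsilon^2$ grid points. The contributions $y,\bar y$ of one pair to $Y,\bar Y$ therefore satisfy $(y-\bar y)^2\le(2/\varepsilon^2)(y+\bar y)$. Since $\mathbb EY=\mathbb E\bar Y$ and $\varepsilon^4\ge(\ln2)/M$,
$$\mathbb E(Y-\bar Y)^2\le22M/\varepsilon^2\le(6\varepsilon M)^2.$$

**Conclusion.** If $\operatorname{Plays}(t)>M$, then either $X+9\varepsilon M$ or $Y-\bar Y$ exceeds $B(H-t)/2$. Using Chebyshev's inequality for the second event, (5) is at most
$$\frac{2\,\mathbb E[X+9\varepsilon M]}B+\int_0^\infty\min\Big\{1,\Big(\frac{12\varepsilon M}{Bu}\Big)^2\Big\}du\le36\varepsilon H+24\varepsilon H.\qquad∎$$

### A.4 Theorem 5.2

Rescale time so that $B=K$. The horizon then consists of $n=M/K$ unit *slots*. A *cell* is an (arm, slot) pair, so there are $M$ cells. Every policy below syncs once per cell and is therefore admissible.

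The *reward* of a cell is $1$ minus its cost. Regret equals $H/M$ times the shortfall in total reward. It suffices to bound the expected shortfall for random changes. In parts 2 and 3 we may assume that $x$ is below a small absolute constant, since otherwise part 1 applies.

Each cell begins with enough changes, at offset $0$, to give all older copies cost $1$. A cell therefore earns nothing before its first sync, and its first play observes $1$. Since the agent makes at most $M$ plays, for every $\lambda\ge0$,
$$\text{total reward}\le\lambda M+\sum_{\text{cells}}(\text{reward}-\lambda\cdot\text{plays}).\tag{6}$$

In parts 2 and 3 each cell has its own independent random variable. The event that a cell gets exactly one play, together with that play's offset and mode, is independent of this variable. To see this, fix all other randomness and answer $1$ to every play in the cell. If that run plays the cell at most once, it is the true run for every value of the variable. Otherwise the true run plays the cell at least twice for every value.

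**Part 1.** In each slot all items change at offset $0$. On one fair coin per slot, they all change again at offset $1/3$.

Credit each sync with the fresh time of the copy it fetches. A sync at offset at least $1/3$ earns at most $2/3$. An earlier sync is chosen independently of the coin, so it earns at most $\frac13+\frac12\cdot\frac23=\frac23$ in expectation. The agent's expected reward is thus at most $2M/3$, even if it sees all past changes.

Divide the slots into $G=\min\{n,\lfloor\log_2N\rfloor\}$ groups, each of size at least $n/(2G)$. A policy chooses, for each group, whether to sync *early* (offset $0$) or *late* (offset $1/3$). A late sync earns $2/3$, and an early one earns $2/3\pm1/3$.

The best policy earns $2M/3+\frac K3\sum_g(\Sigma_g)_+$, where $\Sigma_g$ is the sum of the fair signs in group $g$. By Khintchine's inequality, $\mathbb E(\Sigma_g)_+\ge c\sqrt{n/G}$. The expected shortfall is therefore of order at least $M\sqrt{G/n}$, and $G/n\ge\min\{1,Kx/2\}$.

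**Part 2.** Divide the cells into $G=\lfloor\log_2N\rfloor$ groups of sizes $n_g\ge M/(2G)$. Policies again choose early or late for each group. Let $\gamma=(G/M)^{1/3}/4$, and draw independent fair signs $\omega_g$. Each cell in group $g$ has a change at $0$ and, independently with probability $\frac12-\gamma\omega_g$, another at $1/3$.

Let $U_g$ count the cells of group $g$ whose only play is a sync before $1/3$. Each has expected reward at most $\frac23+\frac23\gamma\omega_g$. Any other cell with one play earns at most $2/3$. Let $V_g$ count the cells of the group with at least two plays.

Apply (6) with $\lambda=2/3$, and compare with the policy that is early exactly when $\omega_g=1$. The expected shortfall is at least $\sum_g\mathbb E\Delta_g$, where
$$\Delta_g=\frac{V_g}3+\frac{2\gamma}3\begin{cases}n_g-U_g&\text{if }\omega_g=1,\\U_g&\text{if }\omega_g=-1.\end{cases}$$

Fix the other signs, and let $P_\pm$ be the laws of the agent's coins and observations under $\omega_g=\pm1$. Seeing a cell's coin takes two plays, so the chain rule gives
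$$\mathrm{KL}(P_+\|P_-)\le22\gamma^2\,\mathbb E_+V_g.$$
If $\mathbb E_+V_g\ge1/(44\gamma^2)$, then $\mathbb E_+\Delta_g\ge1/(132\gamma^2)$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$, and so $\mathbb E_+\Delta_g+\mathbb E_-\Delta_g\ge\gamma n_g/3$.

In both cases $\mathbb E\Delta_g\ge c(M/G)^{2/3}$. The sum over groups is of order at least $Mx^{1/3}$.

**Part 3.** Set
$$A=\lceil x^{-1/4}\rceil\ge24,\qquad\gamma=\frac1{3A},\qquad b=\Big\lfloor\frac{A^2\ln N}8\Big\rfloor.$$
Let $y_i=i/(12A)$ for $0\le i\le A$, let $y_{A+1}=1/2$, and let $W_i=[y_i,y_{i+1})$.

*Environments.* Cell $e$ has two changes at offset $0$, one at a random offset $\zeta_e\in\{y_0,\dots,y_{A+1}\}$, and one at $3/4$. Under the $2$-change cost, a single sync at $y<3/4$ earns
$$\tfrac34-y+\tfrac14\mathbf 1\{\zeta_e\le y\}.$$
In the *null* environment, $\Pr[\zeta_e\le y_i]=F_i\triangleq\frac13+\frac i{3A}$ for $i\le A$. A single play then earns at most $5/6$ in expectation, with equality for syncs at $y_0,\dots,y_A$.

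For $1\le i\le A$ and a word $a\in\{\pm1\}^M$, environment $(i,a)$ replaces $F_i$ by $F_i+\gamma a_e$ in cell $e$ and keeps the other values. This is still a distribution function. Policy $(i,a)$ syncs cell $e$ at $y_i$ if $a_e=1$, and at $0$ otherwise. Write $P_0$ and $P_{i,a}$ for probabilities in these environments.

*Information.* Observations before offset $3/4$ are determined by the agent's own actions. The only undetermined observation after that is $\mathbf 1\{\zeta_e>y\}$, where $y$ is the offset of the last sync before $3/4$. So a cell reveals at most one bit, and only if it gets at least two plays.

Call this bit an *$i$-query* if $y\in W_i$. The likelihood ratio of environment $(i,a)$ to the null, on the agent's coins and observations, is
$$\prod_{i\text{-queries }e}(1+\gamma a_e\xi_e).\tag{7}$$
Here $\xi_e$ is $1/F_i$ or $-1/(1-F_i)$ according to the answer, so $|\gamma\xi_e|\le1/A$.

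*The policy class.* We claim that there is a list of $N'=\lfloor N/A\rfloor$ words with two properties:

- Every word has at least $M/3$ plus signs.
- For every $i$, every set of at most $b$ queried cells and all answers, the average of (7) over the list is at least $1/2$.

Draw the words independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $Ne^{-M/18}=e^{M(x-1/18)}$.

For fixed $i$, cells and answers, (7) is a non-negative function $\Phi$ of the word. It has mean $1$ and second moment at most $e^{b/A^2}\le v\triangleq N^{1/8}$. Hence $\mathbb Ee^{-\tau\Phi}\le e^{-\tau+\tau^2v/2}$ for $\tau\ge0$. Taking $\tau=1/(2v)$ shows that the list average is below $1/2$ with probability at most $e^{-N'/(8v)}$.

Since $N\ge M$, we have $A\le2N^{1/4}$, so $N'/(8v)\ge N^{5/8}/32$. There are at most $A(2M+1)^b=\exp(O(N^{1/2}\ln^2N))$ conditions. When $x$ is small, $M$ and $N$ are large, and a union bound proves the claim.

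Let $\Pi$ consist of the policies $(i,a)$ with $a$ in the list. Use the null environment with probability $1/2$, and otherwise use a uniformly random $(i,a)$ with $a$ in the list.

*Shortfall.* Define three counts:

- $V$ is the number of cells with at least two plays.
- $V_i$ is the number of $i$-queries.
- $U_i$ is the number of cells whose only play is a sync in $W_i$.

Apply (6) with $\lambda=5/6$. Under the null, every policy has expected reward $5M/6$, so the shortfall is at least $\frac23\mathbb E_0V$.

Under $(i,a)$, let $|a|_+$ be the number of plus signs. Policy $(i,a)$ has expected reward $\frac56M+\frac\gamma4|a|_+$. The agent has at most $\frac56M+\frac\gamma4\mathbb E\min\{|a|_+,U_i\}$. So the shortfall is at least
$$\frac{\gamma M}{24}P_{i,a}(E_i),\qquad E_i\triangleq\{U_i\le M/6,\ V_i\le b\}.$$

If $\mathbb E_0V>Ab/4$, the average shortfall is at least $Ab/12$. Otherwise we use $\sum_iV_i\le V$ and $\sum_iU_i\le M$. By Markov's inequality, the average of $P_0(E_i)$ over $i$ is at least $1-\frac14-\frac6A\ge\frac12$. By the second property of the list, the average of $P_{i,a}(E_i)$ over $(i,a)$ is then at least $1/4$.

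In both cases the expected shortfall is at least
$$\min\{Ab/12,\ \gamma M/192\}\ge cMx^{1/4}.\qquad∎$$

### A.5 Corollary 2

**Upper bound.** Round every phase $\phi_k$ and period $1/r_k$ up to a multiple of $H/M^3$. The policy stays in $\Pi_{\rm per}$. Since $r_k\le B$, each sync in $[0,H]$ has index $j\le M$ and is postponed by at most $(M+1)H/M^3$. By Lemma 1 this costs at most $6H/M$.

At most $(M^3+2)^{2K}$ distinct schedules on $[0,H]$ remain. Apply Corollary 1 to them, and note that $K/\sqrt M\le(K/M)^{1/4}$ when $M\ge K^3$.

**Lower bound.** Use the construction of part 3 independently on each arm. Replace $M$ by $n=M/K$, use only the all-plus word, and take
$$A=\max\{24,\lceil n^{1/4}\rceil\},\qquad b=\lfloor A^2/8\rfloor.$$
The comparator syncs an arm at offset $y_i$ in every slot if that arm has environment $i$, and at offset $0$ if it has the null. This policy belongs to $\Pi_{\rm per}$.

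Inequality (6) splits the shortfall into one term per arm. We bound each term with the other arms' environments fixed. Only the change of measure needs a new argument.

Let $\Phi$ be the product (7) over the first $b$ of the arm's $i$-queries, or over all of them if there are fewer. Under the null, each $\xi_e$ has conditional mean zero. So $\mathbb E_0\Phi=1$ and $\mathbb E_0\Phi^2\le e^{1/8}$. On $E_i$, the variable $\Phi$ is the full likelihood ratio. Therefore
$$P_i(E_i)\ge P_0(E_i)-\tfrac12\mathbb E_0|\Phi-1|\ge P_0(E_i)-\tfrac12\sqrt{e^{1/8}-1}\ge P_0(E_i)-\tfrac14.$$
As before, each arm contributes at least $\min\{Ab/12,\gamma n/192\}\ge cn^{3/4}$. The regret is at least $cHn^{-1/4}$. ∎

### A.6 Theorem 6.1

Put
$$\kappa=\frac{\eta D}{2\alpha},\qquad\delta=x^{1/3}D^2+\sqrt{Kx}.$$
Then $\beta=2\kappa D^2$. The assumption $Kx\le1/4$ gives $K\le\sqrt{Kx}\,M\le M/2$. Also $Kh\le1/M$.

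We start with the inequality that cancels the variance of the tests.

**Lemma 5.** *Let $P:[0,y]\to[0,1]$ be measurable. Put $\tilde P=\max\{\theta,P\}$ and $\Lambda(t)=\beta\int_0^tdw/\tilde P(w)$. Then*
$$\int_0^yP(t)e^{-\Lambda(t)}dt\le\int_0^y\big(P(t)-\kappa(1+t)\big)_+dt+(\kappa+\theta)y.$$

*Proof.* Let $y_0$ be the largest $t\le y$ with $\Lambda(t)\le d$. After $y_0$ the left integrand is at most $e^{-d}\le\theta$. Before $y_0$ we have $1-e^{-\Lambda}\ge\Lambda/(1+\Lambda)\ge\Lambda/D$, so
$$Pe^{-\Lambda}-\big(P-\kappa(1+t)\big)_+\le\kappa+\theta+\kappa t-\tilde P\Lambda/D.$$

Partition $[0,y_0]$ into $d$ measurable sets, on each of which $\tilde P$ varies by a factor of at most $2$. Let their measures be $l_1,\dots,l_d$. Keeping only pairs $w<t$ from the same set,
$$\frac1D\int_0^{y_0}\tilde P\Lambda\,dt=\frac\beta D\iint_{0<w<t<y_0}\frac{\tilde P(t)}{\tilde P(w)}\,dw\,dt\ge\frac\beta{4D}\sum_jl_j^2\ge\frac{\beta y_0^2}{4D^2}.$$
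The last expression equals $\int_0^{y_0}\kappa t\,dt$. ∎

We analyze the uncapped run against a rounded policy $\pi$.

**Step 1: the follower's law.** The tests, their outcomes and the weights do not depend on the follower's coins or on the flushes. So conditioning on the entire test process gives the follower the same law at time $t$ as conditioning on the tests completed by then. By Lemma 2, $(\pi_t,R(t))$ has conditional law $p_t\otimes\rho_t$. In particular, $\langle p_t,a\rangle=\mu_{k,t}(I^-)$.

The process $S_k$ is non-decreasing and takes values on the grid. A jump at time $w$ takes it to a value of at least $w$. So for $I=(u,v]$ and $t>u$, the event $S_k(t)\in I^-$ implies $S_k(u)\in I^-$. Hence
$$\mu_{k,t}(I^-)\le\mu_{k,u}(I^-).\tag{8}$$

Finally, a Poisson process has independent increments. Given the tests completed before $t$, tests of $(k,I)$ therefore complete at time $t$ with intensity $q_{k,I}(t)$.

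**Step 2: the weights.** Let $\Gamma=\sum_{\rm tests}(1-Z)$, where $Z=\langle p_t,e^{-\eta\hat\ell}\rangle$ is the normalizer of the update. By Lemma 2, $\mathbb E\Gamma$ is the expected number of restarts after time $0$.

We have $1-Z\le-\ln Z$ and $\prod Z\ge\frac1N\exp(-\eta\sum\hat\ell(\pi))$. So $\Gamma\le\ln N+\eta\sum\hat\ell(\pi)$. By (2), the values $a(\pi)$ for the intervals $I\ni z_k(t)$ sum to at most $c_k(s_k^\pi(t),t)$. Taking expectations,
$$\mathbb E\Gamma\le\ln N+\eta KL(\pi)\le\ln N+\eta M\le M.\tag{9}$$

For a lower bound, write $z=z_k(t)$, take $I\ni z$, and abbreviate $q=q_{k,I}(t)$ and $\mu=\mu_{k,t}(I^-)$. Using $1-e^{-y}\ge y-y^2/2$, then $a^2\le a$, and then (8),
$$q(1-Z)\ge\eta\Big(\mu-\frac{\eta\mu}{2q}\Big)\ge\eta\Big(\mu-\frac{\eta(1+t-z)}{2\alpha}\Big).$$
If $q=0$ then $\mu=0$, and the outer inequality holds with left side $0$.

Let $P_k(t)=\mu_{k,t}([0,z_k(t)))$. Sum over the at most $D$ intervals containing $z$, using (2) and $1-Z\ge0$. This gives
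$$\mathbb E\Gamma\ge\eta\,\mathbb E\sum_k\int_0^H\big(P_k(t)-\kappa(1+t-z_k(t))\big)_+dt.\tag{10}$$

**Step 3: the flushes.** The times with $R(t)>t$ have expected total length at most $h\,\mathbb E\Gamma$. At any other time $t$, the real copy of item $k$ is stale only if $S_k(t)<z$ and there was no flush in $[z,t]$, where $z=z_k(t)$.

If $S_k(t)<z$, then $S_k(w)<z$ for all $w\in[z,t]$. The flush hazard at such a time $w$ is then at least $\beta/\max\{\theta,P_k(w)\}$. Given the test process, the probability that $S_k(t)<z$ and no flush occurs is therefore at most
$$P_k(t)\exp\Big(-\beta\int_z^t\frac{dw}{\max\{\theta,P_k(w)\}}\Big).$$

Apply Lemma 5 on each maximal interval where $z_k$ is constant, and then use (9) and (10). Since $KH=M$,
$$K\,\mathbb EL(\mathrm{agent})\le KL(\pi)+\frac{\ln N}\eta+(\kappa+\theta)M+Kh\,\mathbb E\Gamma.$$
Here $(\ln N)/\eta\le\delta M$ and $\kappa\le\delta$. The terms $\theta M$ and $Kh\,\mathbb E\Gamma$ are each at most $1\le\delta M$. By Lemma 1, rounding increased $KL(\pi)$ by at most $2$. So the uncapped regret is at most $6\delta M/K=6\delta H$.

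**Step 4: the budget.** Between restarts the follower runs a single policy. By Lemma 1, it makes at most
$$Bt+4K(1+\text{number of restarts after time }0)$$
syncs by time $t$. By (9), the second term has mean at most
$$4(K+KxM+K\eta M)\le12\sqrt{Kx}\,M\le6M.$$
In particular, the follower makes at most $7M$ syncs in expectation.

Within one level the intervals $I^-$ are disjoint, and every value of $S_k$ is a sync time of the follower. Hence $\sum_{k,I}\mathbb E\mu_{k,u}(I^-)\le7M$ on each level. Also $\sum_{k,I}|I|\le M$ on each level. The expected number of tests is therefore at most
$$\alpha\sum_{k,I}\mathbb E\mu_{k,u}(I^-)\big(|I|+\ln(1+H)\big)\le\alpha DM\big(1+7\ln(1+H)\big)=O(\delta M).$$
Each test takes at most three syncs.

Given the test process, $\mu_{k,t}([0,S_k(t)])$ is stochastically at least as large as a uniform variable on $[0,1]$. So the mean flush hazard is at most
$$\beta\int_0^1\frac{dy}{\max\{\theta,y\}}\le\beta D.$$
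The expected number of flushes is thus at most $\beta DM\le\delta M$.

Altogether, $\operatorname{Plays}(t)\le Bt+X$ for all $t$, where $X\ge0$ and $\mathbb EX=O(\delta M)$. By (5), the cap adds at most $\mathbb EX/B=O(\delta H)$ to the cost. Since $D=O(\ln(M+2))$, the theorem follows. ∎
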